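# Sparse Consensus Below the Square-Root Barrier: Label-Free Client Aggregation with an Arbitrary Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to label $n$ unlabeled samples using the predictions of $K$ client models, of which only $k$ are relevant. The relevant clients may be weak, but their errors are uncorrelated. The others are arbitrary: they may be confidently wrong, agree with one another, or imitate relevant clients. Without labels, the best possible outcome is a list of about $K/k$ candidate aggregates, one of which is accurate. Existing guarantees for lists of this size become vacuous below $k=\sqrt K$. We prove that for every fixed $c>0$, if $k,n\ge K^c$, a polynomial-time algorithm returns $O(K/k)$ client weightings, one of which has arbitrarily small constant excess risk. The condition on $k$ is sharp: lists of size $O(K/k)$ exist if and only if $k=K^{\Omega(1)}$. With polynomial-size lists and $k\ge n$, the algorithm also handles signal strength $n^{-1/4+\gamma}$, and the exponent $1/4$ is optimal under the planted clique conjecture. The main tool is a packing theorem for overlapping clusters, proved by showing that a counterexample would generate a hypercontractive Markov chain with too many large eigenvalues. It also gives new bounds for list-decodable mean estimation under bounded covariance.

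## 1 Introduction

In source-free federated domain adaptation, a server receives trained models from many clients and must combine them on an unlabeled target dataset. Often only a few clients are relevant. The FedSCM paper proposes to find them through their agreement, by minimizing the entropy of a sparse mixture of their predictions.

Its recovery theorem assumes that all irrelevant clients emit independent Dirichlet noise. It also needs the $k$ relevant clients to have expertise within about $1/k^2$ of perfect, and $\Omega(K)$ target samples. That paper identifies confidently wrong clients as a limitation. The difficulty is greatest when such clients agree with each other, as models trained on similar irrelevant domains can.

Some ambiguity is then unavoidable. The pool could consist of $K/k$ groups, each supporting a different labeling. The ambiguity could be much worse, because plausible groups may overlap, and there are $\binom Kk$ groups to consider.

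**Our Problem:** Suppose that $k$ clients carry some signal about the target and make uncorrelated errors. Assume nothing about the other $K-k$. How small can $k$ be if the server must reduce the pool, without labels, to $O(K/k)$ candidates that include an accurate one?

### 1.1 Our Contribution

**List-Size Guarantees:** We bound the number of substantially different consensuses that any table of predictions can support (Theorem 2). When $k,n\ge K^c$, the bound is $K/k$ times a polynomial in the inverse accuracy and inverse signal strength.

**Accuracy Guarantees:** Any polynomial number $k=K^c$ of relevant clients suffices, with $n=K^c$ samples (Theorem 4). A lower bound shows that no subpolynomial number does (Theorem 5 and Corollary 6).

**Optimization Guarantees:** The list is computed by polynomially many convex programs (Theorem 7). The weakest signal they handle is essentially optimal unless planted cliques can be found below the square-root threshold (Theorem 8).

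**Mean Estimation:** Consider inliers in $\mathbb R^d$ with covariance at most $I$, forming an $\alpha$ fraction of $\mathrm{poly}(d)$ points. We obtain error $\varepsilon\sqrt d$ with $\mathrm{poly}(1/\varepsilon)/\alpha$ candidates, and error $O(d^{1/4+\gamma})$ with polynomially many (Corollary 9). For $\alpha\le1/d$, the standard $O(\alpha^{-1/2})$ guarantee is no better than the trivial $O(\sqrt d)$.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 state the results, and Section 6 concludes. The appendices contain all proofs.

## 2 Background

### 2.1 Unsupervised Ensembles and Crowdsourcing

Aggregation from conditionally independent errors goes back to Dawid & Skene (1979). Spectral methods tolerate a small cartel (Parisi et al., 2014) or structured dependence (Jaffe et al., 2016). Steinhardt, Valiant & Charikar (2016) allow an arbitrary majority and use a few trusted ratings. In our notation their guarantee requires $k\gtrsim K^{2/3}$.

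### 2.2 List-Decodable Learning

For inliers of fraction $\alpha$ and covariance at most $\sigma^2I$, one can find $O(1/\alpha)$ candidate means with error $O(\sigma/\sqrt\alpha)$ (Charikar et al., 2017; Cherapanamjeri et al., 2020). This is optimal when the dimension is unrestricted (Diakonikolas et al., 2018). For normalized prediction vectors with a fixed number of classes, $\sigma^2$ is of order at least $1/k+1/n$. The bound is therefore informative only if $k\gg\sqrt K$ and $n\gg K/k$.

Better errors are known for Gaussian inliers (Diakonikolas et al., 2018; Chen et al., 2025) and under higher moments (Hopkins & Tiegel, 2026). Neither assumption is available here. Averaging random small sets of clients does work for small $k$, but at strength $s$ and accuracy $\varepsilon$ it gives a list of size $(K/k)^{O(1/(s\varepsilon)^2)}$.

### 2.3 The Square-Root Barrier

The usual list-size arguments find two candidate groups with a large intersection. Below $\sqrt K$, many groups can meet pairwise in at most one client, so these arguments give nothing. In semi-random planted clique this obstruction is real: Steinhardt (2017) showed that lists of size $O(K/k)$ are impossible for $k=o(\sqrt K)$. Our results show that it disappears when the goal is an accurate aggregate.

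## 3 Notation

Let $\Delta^{C-1}$ be the probability simplex on $C$ classes and $\bar p$ its uniform element. The set
$$\Delta_k=\{\lambda\in\Delta^{K-1}:\lambda_i\le1/k\ \text{for all }i\}$$
is the feasible set of FedSCM. Logarithms are natural unless a base is shown.

The server observes the table of predictions $h_i(X_j)\in\Delta^{C-1}$, for $i\in[K]$ and $j\in[n]$. Let $P_j$ be the true label distribution of sample $j$. Define vectors in the unit ball of $\mathbb R^{nC}$ by
$$x_i=n^{-1/2}\big(h_i(X_j)-\bar p\big)_{j\le n},\qquad x^*=n^{-1/2}\big(P_j-\bar p\big)_{j\le n},\qquad \mu^*=x^*/\|x^*\|.$$
A weighting $\lambda$ has aggregate $x(\lambda)=\sum_i\lambda_ix_i$ and direction $\hat x(\lambda)=x(\lambda)/\|x(\lambda)\|$. It predicts $\hat c_j=\arg\max_c\sum_i\lambda_ih_i(X_j)_c$, with excess risk
$$\mathcal E(\lambda)=\frac1n\sum_j\Big(\max_cP_j(c)-P_j(\hat c_j)\Big).$$

## 4 List-Decodable Sparse Consensus

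We replace low entropy by a geometric notion of agreement. A group should share one direction and no other.

**Definition 1** (Consensus Direction). Let $x_1,\dots,x_K$ lie in the unit ball of $\mathbb R^d$. A unit vector $\mu$ is a *$(k,s,r)$-consensus direction* if some $\lambda\in\Delta_k$, called a witness, satisfies
$$\langle x_i,\mu\rangle\ge s\ \text{ whenever }\lambda_i>0,\qquad \sum_i\lambda_i\langle x_i,u\rangle^2\le\frac{\|u\|^2}{r}\ \text{ for all }u\perp\mu .$$

Here $s$ is the strength of the shared signal and $r$ measures the diversity of the errors. Throughout this section, $s,\varepsilon\in(0,1]$ and $t\ge2$ satisfies $K\le r^t$. We write
$$D_A=\Big(\frac2{s\varepsilon}\Big)^{A\,t\log t}.$$
The symbols $A_0,\dots,A_3$ denote sufficiently large absolute constants, chosen in that order.

### 4.1 Guarantee of a Short List

**Theorem 2** (Packing of Consensuses). *If $D_{A_1}\le r$, every set of $(k,s,r)$-consensus directions with pairwise distances at least $\varepsilon$ has at most $D_{A_1}K/k$ elements.*

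The proof is in Appendix A. Given too many consensuses, we reweight the incidence graph between consensuses and clients by a maximizer of its $\ell_p\to\ell_2$ norm. The resulting random walk is automatically hypercontractive. Its spectral gap forces the consensuses to spread over many directions. Since each client is correlated with its consensuses, the walk then has many large eigenvalues, which hypercontractivity forbids.

The reweighting is a Doob transform. The conflict between many large eigenvalues and hypercontractivity comes from work on small-set expansion (Arora et al., 2010; Barak et al., 2012).

### 4.2 Guarantees on Labeling Accuracy

**Definition 3** (Experts). Fix $P_1,\dots,P_n$. A set $S$ of $k$ clients consists of *experts of strength $s$* if, for $i\in S$,
$$h_i(X_j)=\eta_iP_j+(1-\eta_i)Q_{ij},\qquad \eta_i\in[0,1],\qquad \eta_i\|x^*\|\ge2s,$$
where the random vectors $Q_{ij}\in\Delta^{C-1}$ satisfy the following conditions:

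- $\mathbb EQ_{ij}=\bar p$.
- The tuples $(Q_{ij})_{i\in S}$ are independent across $j$.
- $\mathbb E\langle Q_{ij}-\bar p,Q_{i'j}-\bar p\rangle=0$ for distinct $i,i'\in S$.

All other predictions are arbitrary and may depend on those of the experts.

This includes the Dirichlet expertise model of FedSCM. For deterministic labels one may take $s=\min_{i\in S}\eta_i/3$.

**Theorem 4** (Main Result). *Suppose there are $k$ experts of strength $s$. Let $\zeta\in(0,1)$ and*
$$r=\min\{k/6,\ n/\log_2(2k/\zeta)\}.$$
*In each case below, the server can compute a list of weightings which, with probability at least $1-\zeta$, contains a $\lambda$ with $\|\hat x(\lambda)-\mu^*\|\le\varepsilon$ and $\mathcal E(\lambda)\le\sqrt2\,\varepsilon$.*

*(a) If $D_{A_2}\le r$, the list has at most $D_{A_2}K/k$ entries and is computed in time $K^{O(t)}\mathrm{poly}(nC)$.*

*(b) If $s\varepsilon\ge12\,r^{\gamma-1/4}$ with $\gamma\in(0,1/4)$, the list has $K^{O(t/\gamma)}$ entries and is computed in time $K^{O(t/\gamma)}\mathrm{poly}(nC)$.*

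If $k,n\ge K^c$ and $s,\varepsilon,\zeta$ are fixed, then $t$ can be taken constant. Part (a) then gives $O(K/k)$ candidates for all large $K$. The overhead must grow exponentially with $t$.

**Theorem 5** (Lower Bound). *Let $q$ be a prime power, $2\le k\le K$, $n\ge1000\log K$, and $\ell=\lfloor\log(K/k)/\log(qk)\rfloor$. Consider deterministic binary labels and $k$ experts with $\eta_i=1/q$. Suppose that on every such instance a procedure lists, with probability at least $1/2$, a labeling with error at most $1/10$. Then its maximum list size is at least $q^\ell K/(8k)$, whatever its running time.*

**Corollary 6** (Sharp Dichotomy). *Fix $\eta\in(0,1/2]$ and $\varepsilon_0\in(0,1/10]$. Consider deterministic binary labels, $k=k(K)\ge2$ experts with $\eta_i\ge\eta$, and $n\ge\max\{k,1000\log K\}$. Lists of size $O(K/k)$ can achieve error $\varepsilon_0$ with probability $1/2$ for all large $K$ if and only if*
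$$\liminf_{K\to\infty}\frac{\log k}{\log K}>0.$$
*When such lists exist, they can be found in polynomial time.*

The proofs are in Appendix B. The lower bound uses overlapping groups from finite geometry, as does Steinhardt (2017). Its incidence structure is the one familiar from Grassmann tests (Khot et al., 2017).

**Scope and Limitations.** The guarantee concerns the aggregate. Individual experts cannot in general be identified, since other clients can copy them. Choosing among the candidates needs outside information, and $O(\log(\text{list size})/\varepsilon^2)$ labels suffice by holdout validation. The constants are large, so the results are asymptotic. Our lower bounds use pairwise independent errors and are not claimed for exact Dirichlet noise.

### 4.3 Optimization Guarantees

Algorithm 1 guesses a few members of a group and uses them to score all clients, following an idea of Balcan et al. (2008) and Błasiok et al. (2024). It then prunes by a convex test and invokes a packing bound, as Chen et al. (2025) do for Gaussians.

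---

**Algorithm 1:** Listing all consensuses

**Input:** $x_1,\dots,x_K$ and $k,s,r,t,\varepsilon,\varepsilon_1,\gamma$

**Step 1: Generate.** Put $\theta=s^2\varepsilon_1^2/64$, and let $m$ be the least odd integer exceeding $t/(2\gamma)$. For all $i_1,\dots,i_m\in[K]$ and all $s_1,\dots,s_m\in\{s,s+\theta,s+2\theta,\dots\}\cap[0,1]$, set
$$\hat b_j=\operatorname{median}_{l\le m}\ \langle x_{i_l},x_j\rangle/s_l\qquad(j\in[K]).$$
If the following program is feasible, solve it within additive error $\theta$:
$$\max_{\lambda\in\Delta_k}\ \langle\hat b,\lambda\rangle-\|x(\lambda)\|\quad\text{subject to}\quad\langle\hat b,\lambda\rangle\ge s/2.\tag{1}$$
Record the solution if $\|x(\lambda)\|\ge s/4$.

**Step 2: Certify.** For each recorded direction $\hat\mu=\hat x(\lambda)$, let $\Pi$ project onto $\hat\mu^\perp$. Minimize $\|\sum_i\lambda'_i\Pi x_ix_i^\top\Pi\|_{\rm op}$ within additive error $r^{-1/4}$, over $\lambda'\in\Delta_k$ supported on $\{i:\langle x_i,\hat\mu\rangle\ge s/2\}$. Keep $\lambda$ if the value found is at most $5r^{-1/4}$.

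**Step 3: Prune.** Output a maximal subset whose directions are pairwise at least $\varepsilon/2$ apart.

---

**Theorem 7** (Global Guarantee). *In each case below, every $(k,s,r)$-consensus direction is within $\varepsilon$ of a listed direction.*

*(a) If $D_{A_2}\le r$, run Algorithm 1 with $\varepsilon_1=r^{-1/8}$ and $\gamma=1/16$. It lists at most $D_{A_2}K/k$ weightings in time $(Kr)^{O(t)}\mathrm{poly}(d)$.*

*(b) If $s\varepsilon\ge12r^{\gamma-1/4}$ with $\gamma\in(0,1/4)$, run Step 1 alone with $\varepsilon_1=\varepsilon$. It lists $(Kr)^{O(t/\gamma)}$ weightings in time $(Kr)^{O(t/\gamma)}\mathrm{poly}(d)$.*

When $n\le k\le K\le\mathrm{poly}(n)$, part (b) recovers $\mu^*$ at strength $n^{-1/4+\gamma}$ for every fixed $\gamma>0$. This exponent is conditionally optimal.

**Theorem 8** (Computational Threshold). *Fix $\gamma\in(0,1/10]$. Suppose that a polynomial-time algorithm lists a vector within $1/10$ of $\mu^*$, with probability at least $1/2$, whenever $C=2$, $n\le k\le K\le n^3$, and there are $k$ experts of strength $n^{-1/4-\gamma}$. Then, given $G(n,1/2)$ with a planted clique of size $\lceil n^{1/2-\gamma}\rceil$, a clique of at least that size can be found in polynomial time with probability $1/2-o(1)$.*

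Both proofs are in Appendix C.

## 5 List-Decodable Mean Estimation

**Corollary 9.** *Let $x_1,\dots,x_K\in\mathbb R^d$ with $K\le d^t$ and $t\ge2$. Suppose that a set $S$ of $k=\alpha K$ points satisfies $\frac1k\sum_{i\in S}(x_i-\nu)(x_i-\nu)^\top\preceq I$. For fixed $t$ and $\gamma\in(0,1/4)$, one can compute in polynomial time:*

*(a) a polynomial-size list containing a point within $O(d^{1/4+\gamma})$ of $\nu$;*

*(b) a list of at most $D/\alpha$ points, one within $\varepsilon\sqrt d$ of $\nu$, whenever $\varepsilon\le1$ and $D=(2/\varepsilon)^{A_3t\log t}\le d$.*

*Under the planted clique conjecture, error $d^{1/4-\gamma}$ is not achievable in polynomial time, even for $t=3$.*

The proof is in Appendix D.

## 6 Conclusions

Agreement among $K^c$ weak clients with uncorrelated errors determines the target labels, up to small error, among $O(K/k)$ possibilities. This holds whatever the remaining clients do, and it fails for subpolynomial $k$. Three questions remain open: whether the factor $\log t$ in the exponent can be removed, whether the running time can have an exponent independent of $t$, and how long the lists must be when $s\varepsilon$ lies between $r^{-1/2}$ and $r^{-1/4}$.

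## A Proofs for List Size

We first prove a translation-invariant packing bound. Its blocks will later absorb unequal expertise levels.

**Lemma 10.** *Let $\mathcal A,\mathcal V$ be finite sets, with $\mathcal A$ partitioned into blocks. Let $k\ge1$, $t\ge2$ and $\delta\in(0,1]$. Suppose that weights $w(a,v)\ge0$ and Euclidean vectors $\nu_a,y_v$ satisfy:*

1. *$\sum_vw(a,v)=k$ for each $a$, and $\sum_{a\in\mathcal B}w(a,v)\le1$ for each block $\mathcal B$ and each $v$.*
2. *$\|y_v-\nu_a\|\le1$ when $w(a,v)>0$, and $\frac1k\sum_vw(a,v)\langle y_v-\nu_a,u\rangle^2\le\|u\|^2/r$ for all $a,u$.*
3. *$\|\nu_a-\nu_b\|^2\ge\delta$ when $a,b$ lie in different blocks.*

*Put $D=(2/\delta)^{A_0t\log t}$. If $|\mathcal V|\le r^t$ and $D^2\le r$, then $|\mathcal A|\le D|\mathcal V|/k$.*

*Proof.* We repeatedly use $r\ge(2/\delta)^{2A_0}$ with $A_0$ large. Suppose the conclusion fails, and let $N=|\mathcal V|$. Condition 1 gives $w\le1$ and $N\ge k$. Delete elements of $\mathcal A$ until its size is $L=\lceil DN/k\rceil$. Then $L\le2DN/k\le r^{2t}$.

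Split each $v$ into copies with the same vector $y_v$. Assign its incident pairs $(a,v)$ to copies one at a time, opening a new copy when the current one has total weight at least $D$. There are at most $N+Lk/D\le3N$ copies in all. Conditions 1–3 persist, and now
$$\sum_aw(a,v)\le2D\quad\text{for every }v.\tag{2}$$

**Stage I: An extremal Markov chain.** Set
$$\beta=\frac{\log D}{2t\log r},\qquad\rho=1+\beta,\qquad p=1+\frac1\rho.$$
Then $2/\log r\le\beta\le1$ and $2/p-1\le\beta/2$. For $f\in\mathbb R^{\mathcal A}$ put $g_f(v)=\sum_af_aw(a,v)$, and define
$$\Lambda=\max\Big\{\frac1k\sum_vg_f(v)^2:\ \sum_a|f_a|^p=1\Big\}.$$
Taking $f$ constant and applying Cauchy–Schwarz gives
$$\Lambda\ge\frac{kL^{2-2/p}}{3N}\ge\frac D3L^{-\beta/2}\ge\frac{\sqrt D}3\ge4.$$

Fix a maximizer $f$, which we may take nonnegative, and let $g=g_f$. The Lagrange condition is $\frac1k\sum_vw(a,v)g(v)=\Lambda f_a^{p-1}$. Hence
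$$\pi(a,v)=\frac{f_a\,w(a,v)\,g(v)}{k\Lambda}$$
is a probability distribution with marginals $\pi(a)=f_a^p$ and $\pi(v)=g(v)^2/(k\Lambda)$. From now on, expectations and function norms refer to $\pi$, and null elements are ignored.

Let $T\phi(v)=\mathbb E[\phi(a)\mid v]=g_{f\phi}(v)/g(v)$. Applying the definition of $\Lambda$ to $f\phi$ gives
$$\|T\phi\|_2\le\|\phi\|_p\quad\text{for every }\phi.\tag{3}$$

Translate all vectors so that $\mathbb E\nu_a=0$. Put $V=\mathbb E\|\nu_a\|^2$ and $z=y_v-\nu_a$.

For a block $\mathcal B$, condition 1 gives $g_{f1_{\mathcal B}}(v)^2\le\sum_{a\in\mathcal B}w(a,v)f_a^2$. Since $f_a^2\le f_a^p$, we get $\frac1k\sum_vg_{f1_{\mathcal B}}(v)^2\le1$. Thus
$$\pi(\mathcal B)=\frac1{k\Lambda}\sum_vg_{f1_{\mathcal B}}(v)g(v)\le\Lambda^{-1/2}\le\frac12.$$
Two independent draws $a,b$ therefore lie in different blocks with probability at least $1/2$, so
$$V=\tfrac12\mathbb E\|\nu_a-\nu_b\|^2\ge\delta/4.\tag{4}$$

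The noise $z$ remains small in each direction under $\pi$. For any vectors $u_a$, Cauchy–Schwarz, (2) and condition 2 give
$$\begin{aligned}\mathbb E|\langle z,u_a\rangle|&\le\frac1\Lambda\Big(\frac1k\sum_{a,v}w(a,v)g(v)^2\Big)^{1/2}\Big(\frac1r\sum_af_a^2\|u_a\|^2\Big)^{1/2}\\&\le\sqrt{\frac{2D}{\Lambda r}}\,\big(\mathbb E\|u_a\|^2\big)^{1/2}\le r^{-1/4}\big(\mathbb E\|u_a\|^2\big)^{1/2}.\end{aligned}\tag{5}$$

**Stage II: The centers have small variance in every direction.** We use the classical passage from hypercontractivity to a spectral gap (Ahlswede & Gács, 1976). For $\mathbb E\phi=0$, apply (3) to $1+h\phi$ and compare second-order terms as $h\to0$. This gives
$$\|T\phi\|_2^2\le(p-1)\|\phi\|_2^2=\|\phi\|_2^2/\rho.$$

Take $\phi(a)=\langle\nu_a,u\rangle$ for a unit vector $u$. Conditional expectation predicts $\phi(a)$ at least as well as $\langle y_v,u\rangle$ does. Using $1-1/\rho\ge\beta/2$, $\|z\|\le1$ and (5),
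$$\frac\beta2\|\phi\|_2^2\le\|\phi\|_2^2-\|T\phi\|_2^2\le\mathbb E\langle z,u\rangle^2\le r^{-1/4}.$$
Consequently
$$\mathbb E\langle\nu_a,u\rangle^2\le r^{-1/4}\log r\le r^{-1/5}.\tag{6}$$

**Stage III: The chain has few large eigenvalues.** The operator $M=T^*T$ is a positive semidefinite Markov operator. The exponent conjugate to $p$ is $p\rho$, so (3) and its dual give $\|M\phi\|_{p\rho}\le\|\phi\|_p$. For $q\ge p$, Jensen's inequality gives $|M\phi|^{q/p}\le M(|\phi|^{q/p})$, and hence $\|M\phi\|_{q\rho}\le\|\phi\|_q$. Iterating,
$$\|M^j\phi\|_{2\rho^j}\le\|\phi\|_2.$$

Let $(\phi_i)$ be an orthonormal eigenbasis of $M$, with eigenvalues $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$. Put $\tau=\delta/100$, and let $R$ be the number of eigenvalues at least $\tau$. Every $\phi$ in the span of $\phi_1,\dots,\phi_R$ equals $M^j\psi$ for some $\psi$ with $\|\psi\|_2\le\tau^{-j}\|\phi\|_2$. So $\|\phi\|_q\le\tau^{-j}\|\phi\|_2$ for $q=2\rho^j$.

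Fix $a$, and put $\kappa(a)=\sum_{i\le R}\phi_i(a)^2$. The function $\phi=\sum_{i\le R}\phi_i(a)\phi_i$ has $\phi(a)=\|\phi\|_2^2=\kappa(a)$. It follows that $\pi(a)\kappa(a)^{q/2}\le\tau^{-jq}$. Sum over $a$, and use $\mathbb E\kappa=R$ with Jensen's inequality, to obtain
$$R\le L^{\rho^{-j}}\tau^{-2j}.$$

Choose $j=\lfloor\log r/(40\log(1/\tau))\rfloor$, so that $\tau^{-2j}\le r^{1/20}$. We have $j\ge\log r/(80\log(1/\tau))$ and $\log(1/\tau)\le7\log(2/\delta)$. Therefore
$$\rho^j\ge e^{\beta j/2}\ge t^{A_0/2240}\ge40t.$$
Since $L\le r^{2t}$, we conclude that $R\le r^{1/10}$.

**Stage IV: Contradiction.** The vectors $c_i=\mathbb E[\phi_i(a)\nu_a]$ satisfy $\sum_i\|c_i\|^2=V$. By (6), each has $\|c_i\|^2\le r^{-1/5}$. Hence
$$U:=\mathbb E\big\|\mathbb E[\nu_a\mid v]\big\|^2=\sum_i\sigma_i\|c_i\|^2\le\tau V+Rr^{-1/5}\le\tau V+r^{-1/10}\le2\tau V,$$
where the last step uses (4). On the other hand, $(\mathbb E\|y_v\|^2)^{1/2}\le1+\sqrt V$. Applying (5) with $u_a=\nu_a$,
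$$V=\mathbb E\langle\nu_a,y_v\rangle-\mathbb E\langle\nu_a,z\rangle\le\sqrt U\,(1+\sqrt V)+r^{-1/4}\sqrt V.$$
Thus $\sqrt V\le\sqrt{2\tau}(1+\sqrt V)+\sqrt\tau$. As $\tau\le1/100$, this gives $V<9\tau<\delta/4$, contradicting (4). ∎

*Proof of Theorem 2.* Let $\mu_1,\dots,\mu_L$ be the directions, with witnesses $\lambda^a$. We take rescaled copies of both directions and clients, so that the multiplicities nearly cancel.

Put $N=\lceil r\rceil$ and $N'=N+\lceil N\log(1/s)\rceil\le2N/s$. For $\lambda_i^a>0$, write $x_i=s_{ai}\mu_a+z_{ai}$ with $z_{ai}\perp\mu_a$, and set $m_{ai}=\lceil N\log(s_{ai}/s)\rceil$. For integers $0\le c<N$ and $0\le c'<N'$, define
$$\nu_{a,c}=se^{-c/N}\mu_a,\qquad y_{i,c'}=e^{-c'/N}x_i,\qquad w\big((a,c),(i,c')\big)=k\lambda_i^a\,\mathbf 1[c'=c+m_{ai}].$$
Pairs with the same $a$ form a block. Condition 1 of Lemma 10 holds, because $a$, $i$ and $c'$ determine $c$.

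On the support of $w$, we have $e^{-m_{ai}/N}s_{ai}\in[se^{-1/N},s]$. So $y_{i,c'}-\nu_{a,c}$ is the sum of $e^{-c'/N}z_{ai}$ and a multiple of $\mu_a$ of length at most $s/N$. Its squared norm is at most $(1-s^2)+s^2=1$. Its second moment along a unit vector $u=u_\parallel+u_\perp$ is at most
$$\big(\|u_\parallel\|/N+\|u_\perp\|/\sqrt r\big)^2\le2/r.$$
This is condition 2 with $r/2$ in place of $r$.

For $a\ne b$,
$$\|\nu_{a,c}-\nu_{b,c'}\|^2\ge\|\nu_{a,c}\|\,\|\nu_{b,c'}\|\,\|\mu_a-\mu_b\|^2\ge s^2\varepsilon^2/8=:\delta.$$
Also $KN'\le4r^{t+2}\le(r/2)^{3t}$. Let $D=(2/\delta)^{3A_0t\log(3t)}$. For large $A_1$, both $D^2\le r/2$ and $2D/s\le D_{A_1}$ hold. Lemma 10 gives $LN\le DKN'/k$, and so $L\le D_{A_1}K/k$. ∎

## B Proofs for Labeling Accuracy

*Proof of Theorem 4.* We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If $G_j$ are independent positive semidefinite $k\times k$ matrices with $\|G_j\|\le b$, then
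$$\Pr\Big[\big\|\textstyle\sum_jG_j\big\|\ge y\Big]\le k\,2^{-y/b}\qquad\text{for }y\ge6\big\|\textstyle\sum_j\mathbb EG_j\big\|.$$

For $i\in S$, write $x_i=\eta_ix^*+\xi_i$. The $j$th block $\xi_{ij}=n^{-1/2}(1-\eta_i)(Q_{ij}-\bar p)$ has norm at most $n^{-1/2}$. The Gram matrices $G_j=(\langle\xi_{ij},\xi_{i'j}\rangle)_{i,i'\in S}$ are independent and have norm at most $k/n$. Uncorrelatedness gives $\sum_j\mathbb EG_j\preceq I$. Taking $y=k/r$, we find that with probability at least $1-\zeta/2$,
$$\frac1k\sum_{i\in S}\xi_i\xi_i^\top\preceq I/r.\tag{7}$$

The $j$th summand of $\langle\xi_i,\mu^*\rangle$ has mean zero and magnitude at most $\|\mu_j^*\|/\sqrt n$. Hoeffding's inequality gives $\Pr[\langle\xi_i,\mu^*\rangle<-s]\le e^{-ns^2/2}$. Both cases of the theorem imply $r\ge2/s^2$, so this probability is at most $\zeta/(2k)$.

Thus, with probability at least $1-\zeta$, the uniform weighting on $S$ witnesses that $\mu^*$ is a $(k,s,r)$-consensus direction. Theorem 7, proved independently in Appendix C, supplies the list and a $\lambda$ with $\|\hat x(\lambda)-\mu^*\|\le\varepsilon$. The running times follow from $r\le K$.

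Put $e=x^*-\|x^*\|\hat x(\lambda)$, so that $\|e\|\le\varepsilon$. The class $\hat c_j$ maximizes the $j$th block of $\hat x(\lambda)$. Hence, for every class $c$,
$$P_j(c)-P_j(\hat c_j)\le\sqrt n\,(e_{j,c}-e_{j,\hat c_j})\le\sqrt{2n}\,\|e_j\|.$$
Averaging over $j$ and applying Cauchy–Schwarz gives $\mathcal E(\lambda)\le\sqrt2\varepsilon$. ∎

*Proof of Theorem 5.* We construct one random table with many valid explanations.

Let $m=1+\lceil\log_qk\rceil$, so that $k\le q^{m-1}<qk$. Fix distinct linear hyperplanes $H_1,\dots,H_k$ of $\mathbb F_q^m$. Put $K_0=kq^{\ell(m-1)}\le K$ and $G=\lfloor K/K_0\rfloor$. There is one client for each triple $(g,i,F)$, where $g\in[G]$, $i\in[k]$, and $F:H_i\to\mathbb F_q^\ell$ is linear. Any remaining clients always output $\bar p$.

Independently for each sample $j$, draw a uniform $v_j\in\mathbb F_q^m$ and an independent uniform function $\psi_j:[G]\times\mathbb F_q^\ell\to\{1,2\}$. If $v_j\in H_i$, client $(g,i,F)$ outputs the point mass at $\psi_j(g,Fv_j)$. Otherwise it outputs $\bar p$.

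An *explanation* is a pair $(g,B)$ with $B:\mathbb F_q^m\to\mathbb F_q^\ell$ linear. Its labels are $\psi_j(g,Bv_j)$, and its experts are $(g,i,B|_{H_i})$ for $i\in[k]$. The number of explanations is $L=Gq^{\ell m}$, which satisfies $q^\ell K/(2k)\le L\le K^2$.

Fix an explanation and condition on its labels. The $v_j$ remain independent and uniform. Its experts have the form in Definition 3, with $\eta_i=1/q$ and
$$Q_{ij}=\bar p+\frac{q\,\mathbf 1[v_j\in H_i]-1}{q-1}\,(P_j-\bar p).$$
This is a probability vector because $C=2$. The events $v_j\in H_i$ have probability $1/q$ and are pairwise independent in $i$. So all conditions of Definition 3 hold.

Two distinct explanations disagree independently on each sample, with probability at least $\frac12(1-1/q)\ge\frac14$. By Hoeffding's inequality, every pair disagrees on more than $n/5$ samples, except with probability $\frac12K^4e^{-n/200}\le\frac14$. On that event, each labeling has error at most $1/10$ for at most one explanation.

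Choose the true explanation uniformly. It is independent of the table. A list of at most $L'$ labelings therefore succeeds with probability at most $\frac14+L'/L$. Success probability $1/2$ requires $L'\ge L/4$. ∎

*Proof of Corollary 6.* If $k\ge K^c$ for all large $K$, apply Theorem 4(a) with $s=\eta/3$, $\varepsilon=\varepsilon_0/\sqrt2$ and $\zeta=1/2$. Here $r=\Omega(k/\log k)$, so $t$ and $D_{A_2}$ can be taken constant. Otherwise $\log k/\log K\to0$ along a subsequence. Theorem 5 with $q=2$ then has $\ell\to\infty$ along it. ∎

## C Proofs for Optimization

*Proof of Theorem 7(b).* Let $\mu$ be a consensus direction with witness $\lambda$. Write $x_i=b_i\mu+z_i$ with $z_i\perp\mu$. The hypothesis gives $\theta\ge2r^{2\gamma-1/2}$.

Draw $i_1,\dots,i_m$ independently from $\lambda$. For fixed $j$, Chebyshev's inequality gives $\Pr[|\langle z_{i_l},x_j\rangle|>\theta]\le1/(r\theta^2)$. The probability that this happens for at least half of the indices $l$ is at most
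$$2^m(r\theta^2)^{-m/2}\le r^{-2\gamma m}<1/K.$$
So some tuple has a good majority for every $j$.

For this tuple, choose grid values $s_l\in(b_{i_l}-\theta,b_{i_l}]$. Since $\langle x_{i_l},x_j\rangle=b_{i_l}b_j+\langle z_{i_l},x_j\rangle$, we obtain
$$|\hat b_j-b_j|\le\chi:=2\theta/s=s\varepsilon^2/32\qquad\text{for all }j.$$

Let $\bar b=\langle b,\lambda\rangle\ge s$. Then $\lambda$ is feasible for (1). Definition 1 gives $\|\sum_i\lambda_iz_i\|^2\le1/r$, so
$$\|x(\lambda)\|\le\bar b+\frac1{2rs}\le\bar b+\chi.$$
Thus $\lambda$ has objective value at least $-2\chi$, and the computed solution $\lambda'$ has value at least $-3\chi$. It follows that
$$\langle x(\lambda'),\mu\rangle\ge\langle\hat b,\lambda'\rangle-\chi\ge\max\{\|x(\lambda')\|-4\chi,\ s/4\}.$$
Hence $\lambda'$ is recorded, and
$$\|\hat x(\lambda')-\mu\|^2=\frac{2\big(\|x(\lambda')\|-\langle x(\lambda'),\mu\rangle\big)}{\|x(\lambda')\|}\le\frac{32\chi}s=\varepsilon^2.$$
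There are at most $(K(1+1/\theta))^m\le(Kr)^m$ guesses. Each requires one convex program. ∎

*Proof of Theorem 7(a).* For large $A_2$, the hypothesis implies $s\ge12r^{-1/16}$ and $r^{-1/8}\le\min\{s,\varepsilon\}/2$. Let $\mu$ be a consensus direction with witness $\lambda$. By part (b), Step 1 records a direction $\hat\mu$ within $r^{-1/8}$ of $\mu$.

On the support of $\lambda$ we have $\langle x_i,\hat\mu\rangle\ge s/2$. For unit $u\perp\hat\mu$ we have $|\langle\mu,u\rangle|\le r^{-1/8}$, and therefore
$$\sum_i\lambda_i\langle x_i,u\rangle^2\le2r^{-1/4}+2/r\le4r^{-1/4}.$$
So $\hat\mu$ survives Step 2. Step 3 retains a direction within $\varepsilon/2$ of $\hat\mu$, hence within $\varepsilon$ of $\mu$.

Every survivor is a $(k,s/2,r^{1/5})$-consensus direction. Apply Theorem 2 with parameters $s/2$, $\varepsilon/2$, $r^{1/5}$ and $5t$. Its factor is $(8/(s\varepsilon))^{5A_1t\log(5t)}$, which is at most $D_{A_2}^{1/5}\le r^{1/5}$ for large $A_2$. This verifies its hypothesis and bounds the list. ∎

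*Proof of Theorem 8.* Let $J$ be the planted clique and $\omega=|J|$. Put $a_v(j)=1$ if $v=j$ or $vj$ is an edge, and $a_v(j)=-1$ otherwise. Samples are vertices, classes are $\pm1$, and clients are three-element vertex sets $I$. On sample $j$, client $I$ outputs the average of $\bar p$ and the point mass at $\prod_{v\in I}a_v(j)$.

Condition on $J$. Let $P_j$ be the point mass at $+1$ for $j\in J$, and $\bar p$ otherwise. The triples inside $J$ are experts with $\eta_I=1/2$. Indeed, for $j\in J$ take $Q_{Ij}=\bar p$. For $j\notin J$ take the point mass at the product above. These products are uniform signs, pairwise independent across $I$ and independent across $j$.

For large $n$, we have $k=\binom\omega3\ge n$ and $K\le n^3$. The strength is $\frac14\sqrt{\omega/(2n)}\ge n^{-1/4-\gamma}$. So the assumed algorithm applies.

The blocks of $\mu^*$ have norm $\omega^{-1/2}$ on $J$ and vanish elsewhere. For each listed vector $\hat\mu$, form
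$$\hat J=\{j:\|\hat\mu_j\|\ge\tfrac12\omega^{-1/2}\},\qquad J'=\Big\{v:\sum_{j\in\hat J}a_v(j)\ge\omega/2\Big\}.$$
If $\|\hat\mu-\mu^*\|\le1/10$, then $|\hat J\triangle J|\le\omega/25$. The sum $\sum_{j\in J}a_v(j)$ equals $\omega$ for $v\in J$. With probability $1-o(1)$, it is at most $\sqrt{6\omega\log n}$ for all $v\notin J$. In that case $J'=J$. Output the largest of the sets $J'$ that is a clique. ∎

## D Proofs for Mean Estimation

*Proof of Corollary 9.* By Markov's inequality, a set $S'$ of $k'=\lceil k/2\rceil$ inliers lies within $\sqrt{2d}$ of $\nu$. Its second-moment matrix about $\nu$ is at most $2I$.

(a) Put $\varepsilon_1=36d^{\gamma-1/4}$. If $\varepsilon_1>1/4$, list the input points themselves. Otherwise, try every input point as $x_0$, discard points farther than $3\sqrt d$ from it, and apply the map
$$x\mapsto x'=\frac1{\sqrt2}\Big(1,\ \frac{x-x_0}{3\sqrt d}\Big).$$
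Suppose $x_0$ belongs to $S'$. Then all of $S'$ is retained, $\|x_i'-\nu'\|\le1/3$ on $S'$, and $1/\sqrt2\le\|\nu'\|\le1$. So $\mu=\nu'/\|\nu'\|$ is a $(k',1/3,d)$-consensus direction, and its first coordinate is at least $1/\sqrt2$.

Theorem 7(b) lists a vector $\hat\mu=(\hat\mu_0,\hat\mu_{1:d})$ within $\varepsilon_1$ of $\mu$. The point $\hat\nu=x_0+3\sqrt d\,\hat\mu_{1:d}/\hat\mu_0$ is then within $O(\varepsilon_1\sqrt d)=O(d^{1/4+\gamma})$ of $\nu$.

(b) Run (a) with $\gamma=1/16$. Keep $\hat\nu$ if convex optimization finds a $\lambda\in\Delta_{k'}$, supported within $2\sqrt d$ of $\hat\nu$, with
$$\sum_i\lambda_i(x_i-\hat\nu)(x_i-\hat\nu)^\top\preceq d^{3/4}I.$$
The accurate candidate has error $O(d^{5/16})\le\varepsilon\sqrt d/2$. It passes this test with slack, since the uniform weighting on $S'$ gives $O(d^{5/8})I$.

Output a maximal $(\varepsilon\sqrt d/2)$-separated set of survivors. To bound its size, divide all vectors by $2\sqrt d$. Apply Lemma 10 with singleton blocks, weights $k'\lambda_i$, $r=d^{1/4}$, exponent $4t$ and $\delta=\varepsilon^2/16$. For large $A_3$, its hypothesis holds and it gives at most $D/\alpha$ points.

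For hardness, we may assume $\gamma\le1/10$. Use the sign vectors $(\prod_{v\in I}a_v(j))_{j}$ from Theorem 8, with $d=n$ and $\nu=\mathbf 1_J$. By (7) with $\zeta=1/n$, the inliers have second-moment matrix $O(\log n)I$ about $\nu$ with probability $1-o(1)$. After rescaling, an algorithm with error $d^{1/4-\gamma}$ would approximate $\mathbf 1_J$ within $O(n^{1/4-\gamma}\sqrt{\log n})=o(\sqrt\omega)$. The rounding in Theorem 8 then recovers the clique. ∎
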